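# The exact distance between spiking low-rank recurrent networks and latent dynamical systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent dynamical systems and low-rank recurrent neural networks (RNNs) give two accounts of low-dimensional neural activity. In the linear Gaussian case each can be converted into the other, exactly or in the limit of many neurons, by using noise that is correlated across neurons. Here we treat nonlinear, partially recorded networks whose neurons spike independently given their input. We compute the Kullback–Leibler divergence per time bin from such a recording to the best latent model, allowing arbitrary latent dynamics and any dimension that is small compared with the population. In large networks it is an explicit sum over the modes whose variance lies below that of independent spiking, and a latent dimension of twice the rank attains it. We also compute the divergence to the best recurrent model of the recorded neurons alone. Both formulas hold uniformly in the duration of the recording and need no stability assumption. When a random fraction $f$ of a rank-$r$ network is recorded, the best latent model asymptotically loses at most $\frac r2(\log\frac1{1-f}-f)\approx rf^2/4$ nats per bin, and this bound is sharp. Every recurrent model of the recorded neurons loses at least $(1-f)^2h^2/r$, where $h$ is the sum of the positive Lyapunov exponents.

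## 1 Introduction

The shared activity of a neural population can be explained in two ways. Latent variable models attribute it to a hidden process that drives the neurons and receives nothing back from them [2–4]. Recurrent models attribute it to the effect of the neurons' own spikes, which is low-dimensional when the connectivity has low rank [5, 6]. It is natural to ask whether these explanations predict different spike trains, and by how much.

Valente, Ostojic and Pillow [1] answered this question for linear Gaussian models. They showed that a rank-$r$ RNN can be written as a latent linear dynamical system of dimension at most $2r$, and that a latent system approaches an RNN as the number of neurons grows. Their first conversion uses observation noise orthogonal to the connectivity vectors, and their second uses network noise with a shared component. Neither is available in the usual models of spike trains, where neurons are independent given their firing probabilities. They closed by asking how nonlinear low-rank networks relate to switching latent models.

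Several studies bear on the nonlinear problem. Pals et al. [7] treat a nonlinear low-rank RNN as a state-space model by confining its noise to the column space of the connectivity. Moment closure [8] and mesoscopic equations [9] give approximate latent descriptions of spiking networks, and partial observation is known to distort fitted mechanisms [10]. Low-rank connectivity is also known to suppress variance along certain directions [11, 12]. In probability theory, Lacker [13] bounded the divergence between $k$ of $n$ interacting diffusions and a product law by $O(k^2/n^2)$. That bound is uniform in time under log-Sobolev and weak-interaction assumptions [14]. To our knowledge, no earlier result determines how close the *best* latent model can come to a nonlinear spiking network.

In this paper we compute that distance, together with the distance to the best recurrent model of the recorded neurons. Both are determined by one covariance matrix, the first through its eigenvalues and the second through its Kalman innovations. The formulas apply to fixed points, oscillations, chaos and noise-driven switching, over any duration. They show that neither model class contains the other, even in the limit of many neurons. They also show that the latent description is nearly exact when a small fraction of the circuit is recorded, with a sharp error bound that depends only on this fraction and on the rank.

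## 2 Modeling frameworks

We consider $n$ neurons over $T$ time bins, with spikes $y_{it}\in\{0,1\}$. A subset $S$ of the neurons is recorded. A subscript $S$ on a vector or matrix keeps the rows of these neurons.

### 2.1 Latent dynamical systems

A latent model of dimension $d$ draws a path $z_1,\dots,z_T\in\mathbb R^d$ and then generates the recorded spikes independently:

$$y_{it}\mid z_1,\dots,z_T\ \sim\ \mathrm{Bernoulli}\big(g_{it}(\beta_{it}^\top z_t)\big).\tag{1}$$

The law of the path, the loadings $\beta_{it}$ and the monotone functions $g_{it}:\mathbb R\to[0,1]$ are all arbitrary. We write $\mathcal L_d$ for this class. It contains linear, switching, Gaussian-process and neural-network dynamics. Poisson models such as [2, 4] take this form when counts are truncated at one. Truncation can only bring them closer to a binary recording, so our lower bounds apply to them as well.

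### 2.2 Low-rank spiking RNN

The network has connectivity $J=MN^\top/n$, where $M$ and $N$ are $n\times r$ matrices with rows $M_i^\top$ and $N_i^\top$. Given the past, its neurons spike independently:

$$y_{it}\sim\mathrm{Bernoulli}(\mu_{it}),\qquad \mu_t=\sigma(Mx_t+b_t),\qquad x_{t+1}=ax_t+\tfrac1nN^\top y_t.\tag{2}$$

Here $\sigma$ is the logistic function, $a\in[0,1)$ sets the synaptic decay, and $b_t$ is a deterministic input. The recurrent input $Mx_t$ is thus a leaky integral of $Jy_t$. The mean dynamics and the spike variances are

$$F_t(x)=ax+\tfrac1nN^\top\sigma(Mx+b_t),\qquad D_t(x)=\operatorname{diag}\sigma'(Mx+b_t).$$

We fix $r$, $a$ and an arbitrarily large constant $\kappa\ge1$, and use two conditions.

**(A)** All $|M_i|$, $|N_i|$ and $|b_{it}|$ are at most $\kappa$, and $x_1$ is a fixed point of the ball $\mathcal X=\{x:|x|\le\kappa/(1-a)\}$, in the sense that it is chosen deterministically in $\mathcal X$.

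**(O)** $M_S^\top M_S\succeq(n/\kappa)I$.

Condition (A) is assumed throughout, and it keeps $x_t$ in $\mathcal X$. Condition (O) says that the recorded neurons respond to all $r$ modes. We write $P$ for the law of the recording $(y_{S,1},\dots,y_{S,T})$.

A recurrent model fitted to the recording has no access to the hidden spikes. We let $\mathcal R$ be the class of all laws under which the recorded neurons are independent given the recorded past. It contains every coupled generalized linear model of binary spikes, with any rank, nonlinearity and history dependence.

### 2.3 Comparing the models

The two distances of interest are

$$\Delta_{\rm lat}(d)=\inf_{Q\in\mathcal L_d}\mathrm{KL}(P\|Q),\qquad \Delta_{\rm rec}=\inf_{Q\in\mathcal R}\mathrm{KL}(P\|Q).$$

Each is the expected held-out log-likelihood that the class loses to the true network, however much training data is available.

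To express them, we linearize the network along its own random trajectory, as in linear response theory [15]. Freeze the matrices $D_t=D_t(x_t)$ and consider the Gaussian system

$$Y_t=n^{-1/2}D_t^{1/2}MX_t+\zeta_t,\qquad X_{t+1}=aX_t+n^{-1/2}N^\top D_t^{1/2}Y_t,\tag{3}$$

with $X_1=0$ and independent $\zeta_t\sim\mathcal N(0,I_n)$. Its state transition matrix is the Jacobian $A_t=aI+N^\top D_tM/n$. The covariance of $(Y_1,\dots,Y_T)$ is

$$\Sigma=(I-\mathcal J)^{-1}(I-\mathcal J)^{-\top},\qquad \mathcal J_{ts}=\mathbf 1_{t>s}\,a^{t-s-1}D_t^{1/2}JD_s^{1/2}.\tag{4}$$

We write $\Sigma_S$ for its principal submatrix on the recorded neurons. Finally, for $u<1$ we set

$$\psi(u)=-u-\log(1-u)=\tfrac12u^2+O(u^3).$$

## 3 Mapping from low-rank RNNs to latent models

### 3.1 The exact distance

**Theorem 1.** *Let $2r\le d_n=o(n)$. There is a sequence $\delta_n\to0$, depending only on $r,a,\kappa$ and $(d_n)$, such that for every network and recorded set satisfying (A) and (O), and every $T\ge1$,*

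$$\big|\Delta_{\rm lat}(d_n)-\mathbb E\,\Phi\big|\le\delta_nT,\qquad \Phi=\frac12\sum_{\lambda<1}(\lambda-1-\log\lambda)=\frac12\operatorname{Tr}\psi\big((I-\Sigma_S)_+\big).\tag{5}$$

*The sum runs over the eigenvalues of $\Sigma_S$ below one, and the expectation is over the trajectory.*

In the units of (3), independent spiking has variance one in every direction. A latent variable can add variance to this floor but cannot remove any. Recurrence does both: $\mathcal J$ is strictly triangular, so $\det\Sigma=1$, and amplification in one direction forces suppression in another. The theorem says that this suppression is, to leading order, the only feature of the spike trains that latent models miss. Since (5) does not involve $d_n$, dimensions beyond the $2r$ of [1] bring no asymptotic gain.

The proof is in Appendices A–C. Its main difficulty is that $T$ is unrestricted, so the recording need not be close to any Gaussian law or to any single orbit. We therefore approximate it on long windows and show that the windows can be joined at negligible cost.

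The model that attains (5) switches among finitely many Gaussian latent models, each computed from a local linearization of the network. This gives a statistical answer to the closing question of [1]: switching between local linearizations is asymptotically optimal among all latent models.

The lower bound uses only one property of $\mathcal L_d$. For each fixed $\eta>0$, the rate vectors available at a given time can be covered by $e^{o(n)}$ balls of radius $\eta\sqrt n$. The bound therefore also holds for other decoders with this property, including hidden Markov models with $e^{o(n)}$ states and conditionally independent neurons.

### 3.2 An explicit conversion

A simpler Markov model gives a bound that is valid for every $n$. Put

$$U_t=N^\top D_tN,\qquad U_t^S=\sum_{i\in S}(D_t)_{ii}N_iN_i^\top,\qquad \Pi_t=U_t^{-1/2}U_t^SU_t^{-1/2}.$$

These are functions of the state, evaluated at the nearest point of $\mathcal X$ when the state lies outside it. The matrix $\Pi_t$ is the share of the recurrent noise that comes from recorded neurons. Define $Q^\star\in\mathcal L_{2r}$, with latent state $(u_t,\theta_t)$, by $u_1=x_1$ and

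$$\theta_t\sim\mathcal N\big(0,U_t(u_t)^{-1}\big),\qquad u_{t+1}=F_t(u_t)+\tfrac1nU_t(u_t)\theta_t,$$

$$y_{it}\sim\mathrm{Bernoulli}\big(\sigma(M_i^\top u_t+N_i^\top\theta_t+b_{it})\big).\tag{6}$$

As in [1], the loadings span the columns of both $M$ and $N$. In the network, a fluctuation of the spikes along $N$ causes the next change of state. In (6), the variable $\theta_t$ is a common cause of both.

**Theorem 2.** *Assume (A) and $N_{S^c}^\top N_{S^c}\succeq(n/\kappa)I$. There is $C=C(r,a,\kappa)$ such that, for all $n\ge2$ and $T\ge1$,*

$$\mathrm{KL}(P\|Q^\star)\le\frac12\sum_{t=1}^T\mathbb E\operatorname{Tr}\psi\big(\Pi_t(x_t)\big)+CT\,\frac{\log n}{n}.$$

The proof is in Appendix D.

### 3.3 Dependence on the recorded fraction

For the two corollaries of this paper, suppose that $M^\top M\succeq(n/\kappa)I$ and $N^\top N\succeq(n/\kappa)I$, and let $S$ be a uniformly random set of $fn$ neurons. We write $\bar\Delta_{\rm lat}$ and $\bar\Delta_{\rm rec}$ for the distances averaged over $S$ and divided by $T$, with $2r\le d_n=o(n)$. The proofs are in Appendix F.

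**Corollary 1.**

*(i) If $f\le f_0<1$, then $\bar\Delta_{\rm lat}\le\frac r2\psi(f)+C\log n/n$, where $C=C(r,a,\kappa,f_0)$.*

*(ii) If $f$ stays bounded away from zero and $n,T\to\infty$ at any relative rate, then*

$$\bar\Delta_{\rm lat}=\frac1{2T}\,\mathbb E\operatorname{Tr}\psi\big(f(I-\Sigma)_+\big)+o(1)\ \ge\ cf^2-o(1),$$

*where $c=c(r,a,\kappa)>0$.*

*(iii) For each $\gamma>0$ there are rank-$r$ networks for which, in the same limit,*

$$\bar\Delta_{\rm lat}=\tfrac r2\psi\big(f(1-\lambda_\gamma)\big)+o(1),\qquad\lambda_\gamma=\big(\sqrt{1+\gamma^2/4}-\gamma/2\big)^2.$$

*Since $\lambda_\gamma\to0$ as $\gamma\to\infty$, the term $\frac r2\psi(f)$ in (i) is optimal.*

Part (ii) shows that these networks stay a positive distance from every latent model. Part (i) shows how small that distance is in a sparse recording. By Pinsker's inequality, no test can separate the network from the latent model (6) when $T\ll\min(f^{-2},n/\log n)$, even if the test knows every weight.

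The function $\psi(f)$ also gives the divergence between sampling with and without replacement [18, 19], the comparison behind finite de Finetti theorems [20]. Corollary 1 can be read as a dynamical counterpart of those results, with a lower bound that holds against all latent models.

## 4 Mapping recordings onto recurrent models

We now ask how well the recording can be explained by interactions among the recorded neurons. Let $W_t$ be the Kalman innovation covariance of (3):

$$W_t=\operatorname{Cov}(Y_{S,t}\mid Y_{S,<t})=I+\tfrac1n(D_t^{1/2}M)_S\,V_t\,(D_t^{1/2}M)_S^\top,\qquad V_t=\operatorname{Cov}(X_t\mid Y_{S,<t}).\tag{7}$$

**Theorem 3.** *There is a sequence $\delta_n\to0$, depending only on $r,a,\kappa$, such that under (A) and (O), for every $T\ge1$,*

$$\big|\Delta_{\rm rec}-\mathbb E\,\Psi\big|\le\delta_nT,\qquad\Psi=\frac12\sum_{t=1}^T\operatorname{Tr}\psi(I-W_t).\tag{8}$$

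The proof is in Appendix E.

The theorem includes a conversion problem for latent models. If $N_S=0$, the recorded neurons do not affect the state, and $P$ lies exactly in $\mathcal L_r$. If also $N^\top N\succeq(n/\kappa)I$, fresh noise from the hidden neurons gives $V_t\succeq cI$ for $t\ge2$, and so $\Psi\ge c(T-1)$. These latent models stay a positive distance per bin from $\mathcal R$ as $n\to\infty$. Together with Corollary 1(ii) at $f=1$, this shows that neither class contains the other.

For chaotic networks the loss persists when few neurons are recorded. Let $s_1\ge\dots\ge s_r$ denote singular values, and let

$$h=\frac1T\,\mathbb E\sum_{k=1}^r\log^+s_k(A_T\cdots A_1)$$

be the expected sum of the positive finite-time Lyapunov exponents.

**Corollary 2.** *In the setting and limit of Corollary 1(ii),*

$$\bar\Delta_{\rm rec}\ge(1-f)^2h^2/r-o(1).$$

## 5 Discussion

We have computed how far a recording from a nonlinear spiking low-rank network lies from each of the two model classes used to describe it. The answer depends strongly on the recorded fraction. At $f=1$ the recurrent class is exact and every latent model loses a positive amount per bin. For small $f$ the best latent model loses at most about $rf^2/4$, while in a chaotic network every recurrent model of the recorded neurons loses at least about $h^2/r$.

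This affects how model comparisons should be read. Latent models have been found to outperform coupled generalized linear models on cortical recordings [2]. Our results show that a purely recurrent circuit can produce this outcome, so it does not by itself indicate an external drive. The evidence that the recorded neurons take part in the dynamics lies in the directions of lowest variance, which dimensionality reduction usually discards.

The results have several limits. We assumed logistic neurons and weights of order $1/n$, with no full-rank random component. Theorems 1 and 3 require a non-vanishing recorded fraction and give no rate for $\delta_n$. Models that combine a stochastic latent state with feedback from observed spikes belong to neither class. Finally, we measured approximation error only, and the cost of learning the parameters remains to be determined.

## Appendix A: Reduction to time windows

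Positive constants $c,C$ depend only on $r,a,\kappa$ and on any parameters shown as subscripts. By (A), the network's firing probabilities lie in $[c,1-c]$. Condition (O) is assumed in Appendices A, B, C and E.

We use the chain rule, convexity and data processing for KL, and the variational inequality

$$\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g.\tag{9}$$

We also use Hoeffding's inequality: $\Pr(v^\top(y-\mathbb Ey)\ge s)\le e^{-2s^2}$ for independent bits $y$ and a unit vector $v$.

**Predicting the state.** The map $\phi_t(x)=M_S^\top\sigma(Mx+b_t)_S/n$ has a symmetric Jacobian that is at least $cI$ on $\mathcal X$, by (O). Hence $F_t\circ\phi_t^{-1}$ is $C$-Lipschitz on $\phi_t(\mathcal X)$. Extend it to a $C$-Lipschitz map $\pi_t:\mathbb R^r\to\mathcal X$, and set

$$\hat x_1=x_1,\qquad\hat x_{t+1}=\pi_t(M_S^\top y_{S,t}/n).$$

Then $n|\hat x_{t+1}-x_{t+1}|\le C|M_S^\top(y_t-\mu_t)_S|+|N^\top(y_t-\mu_t)|$, so for all $t$

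$$\mathbb E|\hat x_t-x_t|^4\le Cn^{-2}.\tag{10}$$

**Windows.** Fix $L\ge2$. Divide time into $m=\lceil T/L\rceil$ windows of length $L$, the last possibly shorter, starting at times $t_1,\dots,t_m$. Note that $m\le T$ and $m-1\le T/L$.

Let $P_{j,x}$ be the law of the recorded spikes in window $j$ when $x_{t_j}=x$. Define $\Phi_j(x)$ and $\Psi_j(x)$ by applying (3)–(8) to that window alone, along the deterministic orbit $\bar x_{t+1}=F_t(\bar x_t)$ that starts at $x$.

**Lemma A.** *The functions $\Phi_j$ and $\Psi_j$ are $C_L$-Lipschitz on $\mathcal X$, and $0\le\Phi_j\le CL$. Moreover*

$$\Big|\mathbb E\Phi-\sum_j\mathbb E\Phi_j(x_{t_j})\Big|+\Big|\mathbb E\Psi-\sum_j\mathbb E\Psi_j(x_{t_j})\Big|\le C(m-1)+C_Lmn^{-1/2}.$$

*Proof.* Mark with $\circ$ the objects obtained, along the true trajectory, by deleting the blocks of $\mathcal J$ that join different windows. Both $\mathcal J$ and $\mathcal J^\circ$ have norm at most $C$, so $\Sigma,\Sigma^\circ\succeq cI$.

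The deleted entries in the rows of one window form a matrix of rank at most $r$. Thus $\Sigma_S-\Sigma_S^\circ$ has rank at most $2r(m-1)$. By interlacing, the two eigenvalue counting functions differ by at most this number. The function $\psi((1-\lambda)_+)$ is monotone and bounded on $[c,\infty)$, which gives $|\Phi-\Phi^\circ|\le C(m-1)$.

For $\Psi$, condition (O) shows that the least-squares estimate of $X_{t-1}$ from $Y_{S,t-1}$ has bounded error covariance. Hence $V_t\preceq CI$. In window $j$ we have $W_t^\circ=\operatorname{Cov}(Y_{S,t}\mid X_{t_j},Y_{S,<t})$, so $I\preceq W_t^\circ\preceq W_t\preceq CI$.

The sum of $\frac12(\log\det W_t-\log\det W_t^\circ)$ over the window is the mutual information between $X_{t_j}$ and the window's recorded outputs, given the earlier recorded outputs. Two copies of (3) started at $X$ and $X'$ have divergence at most $C\sum_{k\ge0}a^{2k}|X-X'|^2$. The mutual information is therefore at most $C\operatorname{Tr}V_{t_j}\le C$, and it vanishes for $j=1$. For $1\le w'\le w\le C$ we have $0\le\psi(1-w)-\psi(1-w')\le C\log(w/w')$. Applying this to ordered eigenvalues gives $|\Psi-\Psi^\circ|\le C(m-1)$.

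On one window, $\Sigma_S^\circ-I$ and $W_t^\circ-I$ have rank at most $2rL$, which gives $\Phi_j\le CL$. They are $C_L$-Lipschitz functions of the path in operator norm. By Weyl's inequality, the window's contributions to $\Phi^\circ$ and $\Psi^\circ$ are $C_L$-Lipschitz in the path too. Finally, the true path stays within $C_Ln^{-1/2}$ of the orbit from $x_{t_j}$ in expectation. ∎

## Appendix B: Gaussian approximation on one window

This appendix follows Le Cam's method of local asymptotic normality [16]. Fix a window $j$ and number its bins $1,\dots,\ell$, with $\ell\le L$. Take a reference state $x\in\mathcal X$ and a true initial state $x'\in\mathcal X$, and put $\rho=\sqrt n|x'-x|$. Bars denote quantities along the orbit from $x$, and $\mathcal J$ and $\Sigma$ are computed along that orbit.

**The likelihood.** Let $P_0$ be the law of independent spikes with means $\bar\mu_{it}$, and put $Z_t=\bar D_t^{-1/2}(y_t-\bar\mu_t)$. Let $B$ be the block diagonal matrix with blocks $B_t=n^{-1/2}\bar D_t^{1/2}[M,N]$, and set

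$$\xi=B_S^\top Z_S,\qquad\xi'=B_{S^c}^\top Z_{S^c}\qquad\text{in }\mathbb R^{2r\ell}.$$

Then $\mathcal J=B\Gamma B^\top$, where $\Gamma_{ts}=\mathbf 1_{t>s}\,a^{t-s-1}\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$. Since $\mathcal J^\ell=0$, we can write

$$\Sigma=I+B\Theta B^\top,\qquad\Theta=\Theta^\top,\qquad\|\Theta\|\le C_L.\tag{11}$$

Adding $n^{-1/2}[M,N]w_t$ to the log-odds at each time multiplies $P_0$ by $\exp(w^\top(\xi+\xi')-K(w))$. Taylor expansion gives

$$0\le K(w)\le C|w|^2,\qquad\big|K(w)-\tfrac12|Bw|^2\big|\le Cn^{-1/2}|w|^3.$$

The same holds for the recorded part $K_S$, with $B_S$ in place of $B$. In the network, $w_t=(\sqrt n(x_t-\bar x_t),0)$. Its density with respect to $P_0$ is therefore

$$p=e^{w^\top(\xi+\xi')-K(w)},\qquad w=w^0+\Gamma(\xi+\xi'),\qquad w_t^0=\big(a^{t-1}\sqrt n(x'-x),0\big).\tag{12}$$

The *Gaussian version* of this model takes $Z$ standard normal under $P_0$, with $K(w)=\frac12|Bw|^2$ and $K_S(w)=\frac12|B_Sw|^2$. Under (12), $Z$ then has law $\mathcal N((I-\mathcal J)^{-1}Bw^0,\Sigma)$. Let $H$ consist of the recorded rows of $(I-\mathcal J)^{-1}$. Then $\Sigma_S=HH^\top$, and $H^\top(HH^\top)^{-1}H$ is a projection. The mean $\nu=HBw^0$ of $Z_S$ thus satisfies

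$$\nu^\top\Sigma_S^{-1}\nu\le|Bw^0|^2\le C\rho^2.\tag{13}$$

This constant does not depend on $L$, even when the orbit is unstable.

**A model and a test.** Put $\varepsilon=L^{-2}$, and let $(\lambda,e_\lambda)$ run over an orthonormal eigenbasis of $\Sigma_S$. If $|\lambda-1|\ge\varepsilon$, then (11) gives $e_\lambda=B_Sv$ with $|v|\le C_L$. There are therefore positive semidefinite matrices $\Omega_\pm$, of norm at most $C_L$, with

$$B_S\Omega_+B_S^\top=\sum_{\lambda\ge1+\varepsilon}(\lambda-1)e_\lambda e_\lambda^\top,\qquad B_S\Omega_-B_S^\top=\sum_{\lambda\le1-\varepsilon}(\lambda^{-1}-1)e_\lambda e_\lambda^\top.$$

Let $Q_{j,x}$ be the latent model that draws $w\sim\mathcal N(0,\Omega_+)$ and shifts the recorded log-odds as above. Its density is $q(\xi)=\mathbb E_we^{w^\top\xi-K_S(w)}$. Also define

$$G=\Big(\prod_{\lambda\le1-\varepsilon}\lambda^{-1/2}\Big)\exp\big(-\tfrac12\xi^\top\Omega_-\xi\big).$$

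Integrating along each $e_\lambda$ gives

$$\mathbb EG\le1\quad\text{whenever $Z_S$ is Gaussian with covariance $I$ and any mean.}\tag{14}$$

**Lemma B.** *Fix $L$ and $R$. As $n\to\infty$, uniformly over networks, recorded sets, windows and states with $\rho\le R$:*

*(a) $\mathrm{KL}(P_{j,x'}\|Q_{j,x})\le\Phi_j(x)+C\rho^2+C/L+o(1)$.*

*(b) $\mathbb E_{P_{j,x'}}\log(\varepsilon+G)\ge\Phi_j(x)-C\rho^2-C/L-o(1)$.*

*(c) The distance from $P_{j,x}$ to $\mathcal R$ is $\Psi_j(x)+o(1)$.*

*Proof. Step 1: the Gaussian version of (a) and (b).* Here $Q_{j,x}$ is $\mathcal N(0,\Sigma')$, with $\Sigma'=I+B_S\Omega_+B_S^\top\succeq\Sigma_S/2$. Direct calculation gives

$$\mathrm{KL}=\tfrac12\sum_{\lambda<1+\varepsilon}\psi(1-\lambda)+\tfrac12\nu^\top\Sigma'^{-1}\nu,\qquad\mathbb E\log G\ge\tfrac12\sum_{\lambda\le1-\varepsilon}\psi(1-\lambda)-\tfrac12\nu^\top\Sigma_S^{-1}\nu.$$

At most $2rL$ eigenvalues differ from one, so those within $\varepsilon$ of one contribute at most $C/L$. Both claims now follow from (13).

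*Step 2: a formula for (c).* Let $\bar p=\mathbb E_0[p\mid\xi]$ be the density of the recording. Let $\hat w_t$ and $\hat\mu_t$ be the conditional means of $w_t$ and $\mu_t$ given the recorded past. By (12), this amounts to conditioning on $\xi_{<t}$. The closest law in $\mathcal R$ uses the probabilities $\hat\mu_{it}$, so the distance in (c) equals

$$\mathbb E_0[\bar p\log\bar p]-\sum_{i\in S,\,t}\mathbb E\,\mathrm{kl}(\hat\mu_{it}\|\bar\mu_{it}),$$

where $\mathrm{kl}$ is the Bernoulli divergence.

Given the full past, $\xi_t$ and $\xi'_t$ have means $O(|w_t|)$ and bounded central fourth moments. Induction on $t$ gives, under (12) and in both versions,

$$\mathbb E\big(|\xi|^4+|\xi'|^4+|w|^4\big)\le C_{L,R}.\tag{15}$$

Taylor expansion then gives $\mathbb E\,\mathrm{kl}(\hat\mu_{it}\|\bar\mu_{it})=\frac12\mathbb E(B\hat w)_{it}^2+O_L(n^{-3/2})$. The distance in (c) is thus within $C_Ln^{-1/2}$ of

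$$\Xi=\mathbb E_0[\bar p\log\bar p]-\tfrac12\mathbb E|B_S\hat w|^2.$$

In the Gaussian version, $Z_{S,t}$ given its past has mean $(B_S\hat w)_t$ and covariance $W_t$. The chain rule then gives $\Xi=\Psi_j(x)$ exactly.

*Step 3: transfer to spikes.* It remains to show that $\Xi$ and the left sides of (a) and (b) differ by $o(1)$ between the two versions. Take any sequence of instances with $n\to\infty$. Pass to a subsequence on which $\ell$ is constant and on which $w^0$, $B_S^\top B_S$, $B_{S^c}^\top B_{S^c}$, $\Omega_\pm$ and the prefactor of $G$ converge. We show that each quantity has the same limit in both versions.

Under $P_0$, the $2\ell$ vectors $\xi_t,\xi_t'$ are independent. By the Lindeberg central limit theorem they have the same Gaussian limits in both versions. Apply Skorokhod's representation to each vector separately and work on the product space. Then $p$, $q$, $G$ and $w$ converge almost surely, and the limits are the same functions of the limiting vectors in both versions.

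The limit $p_\infty$ is positive. The densities $p$ are uniformly bounded on bounded sets of $(\xi,\xi')$, and (15) makes the mass outside such sets uniformly small. Hence $\mathbb E_0p_\infty=1$, and Scheffé's lemma gives $p\to p_\infty$ in $L^1$. By Cauchy–Schwarz and uniform integrability,

$$g\to g_\infty\text{ in probability and }\sup\mathbb E_0[pg^2]<\infty\quad\Longrightarrow\quad pg\to p_\infty g_\infty\text{ in }L^1.\tag{16}$$

Jensen's inequality and $K_S\ge0$ give $-C_L\le\log q\le C_L|\xi|^2$. So (15) lets us apply (16) to $\log q$, $\log p$, $\log(\varepsilon+G)$ and the coordinates of $w$. This settles (b).

Conditioning on $\xi$ amounts to integrating out fixed factors of the product space, so $\bar p$ converges in $L^1$. Also

$$-1/e\le\bar p\log\bar p\le\mathbb E_0[p\log p\mid\xi],$$

and the right side converges in $L^1$. Thus $\mathbb E_0[\bar p\log\bar p]$ converges to its value for $p_\infty$. Subtracting $\mathbb E_0[p\log q]$ settles (a).

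Finally, $\hat w_t=\mathbb E_0[pw_t\mid\xi_{<t}]/\mathbb E_0[p\mid\xi_{<t}]$ converges in probability, and it has bounded fourth moments by Jensen's inequality. Applying (16) to $|B_S\hat w|^2$ settles (c). ∎

## Appendix C: Distance to the latent models

We prove Theorem 1. Terms $o(1)$ refer to $n\to\infty$ with $L$ fixed, and are uniform in everything else.

**Upper bound.** Let $\mathcal X_n$ be a maximal $n^{-1/2}$-separated subset of $\mathcal X$ containing $x_1$. We build a model $Q$ that holds a reference point $\tilde x_j\in\mathcal X_n$ in window $j$, starting with $\tilde x_1=x_1$.

In window $j$ it runs $Q_{j,\tilde x_j}$, with latent variable $w^{(j)}$. Let $\alpha$ be the resulting vector of firing probabilities in the last bin $t$ of the window, and put $v_j=\pi_t(M_S^\top\alpha/n)$. The next reference point is drawn from $\mathcal X_n$ with probability proportional to

$$\exp\big(-\sqrt n\,|\tilde x_{j+1}-v_j|\big).$$

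The normalizing sum is at most $C$, by separation. The latent path never uses the spikes, and the log-odds are $[M,N]z_t+b_t$ with $z_t=(\bar x_t,0)+n^{-1/2}w_t^{(j)}$. Hence $Q\in\mathcal L_{2r}$.

We attach the same variables to the true network. Let $\tilde x_j$ be the point of $\mathcal X_n$ nearest to $x_{t_j}$. Draw $w^{(j)}$ from its posterior under $Q_{j,\tilde x_j}$ given the window's recorded spikes, using fresh randomness. Then $\mathrm{KL}(P\|Q)$ is at most the divergence between the two joint laws. The chain rule gives three terms for each window.

1. The spikes contribute at most $k_j=\mathbb E\,\mathrm{KL}(P_{j,x_{t_j}}\|Q_{j,\tilde x_j})$, by convexity. Lemma B(a) applies with $\rho\le1$, and with $\rho=0$ when $j=1$. In particular $k_j\le CL$ for large $n$.
2. The variable $w^{(j)}$ contributes zero.
3. For $j<m$, the next reference point contributes at most $C+\sqrt n\,\mathbb E|\tilde x_{j+1}-v_j|$.

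To bound the third term, let $\chi=n^{-1/2}|M_S^\top(y_{S,t}-\alpha)|$, so that $\sqrt n|\hat x_{t_{j+1}}-v_j|\le C\chi$. Under $Q_{j,\tilde x_j}$, Hoeffding's inequality gives $\mathbb Ee^{c\chi^2}\le2$. Apply (9) to the pair of spikes and $w^{(j)}$, conditionally on $x_{t_j}$. Under the true law this gives $c\,\mathbb E\chi^2\le k_j+\log2\le CL$. With (10) and the triangle inequality, the third term is at most $C\sqrt L$.

Summing over windows,

$$\mathrm{KL}(P\|Q)\le\sum_j\mathbb E\Phi_j(\tilde x_j)+C(m-1)\sqrt L+m\big(C/L+o(1)\big).$$

Lemma A now gives

$$\Delta_{\rm lat}(2r)\le\mathbb E\Phi+T\big(CL^{-1/2}+o(1)\big).\tag{17}$$

**Lower bound.** Fix any $Q\in\mathcal L_d$ with $d=d_n$. We construct a test whose mean is nearly at most one along every latent path. Testing against a net is classical [16], and the duality between such tests and KL projections is described in [17].

Let $\Lambda_t\subset[0,1]^S$ be the set of rate vectors that $Q$ can produce at time $t$. Let $\eta>0$ be a small constant, chosen below in terms of $L$. The conditions $g_{it}(\beta_{it}^\top z)\ge k\eta/4$, for $i\in S$ and $1\le k\le4/\eta$, define at most $4n/\eta$ half-spaces. These cut $\mathbb R^d$ into at most $(Cn/(\eta d))^d=e^{o(n)}$ pieces, and each rate varies by at most $\eta/4$ on each piece. Thus $\Lambda_t$ has a net of radius $\eta\sqrt n/4$ and size $e^{o(n)}$.

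Fix a window $j$ and a reference state $x$. Let $\mathcal E$ be the event that

$$v^\top(y_t-\bar\mu_t)_S\le\eta\sqrt n/4$$

for every $t$ in the window and every unit vector $v$ pointing from $\bar\mu_{S,t}$ to a net point of $\Lambda_t$. Define the test $\mathcal T_{j,x}=\varepsilon+G\mathbf 1_{\mathcal E}$.

Suppose first that the spikes are independent with rates $\alpha_t\in\Lambda_t$. There are two cases.

- *Some $t$ has $|\alpha_t-\bar\mu_{S,t}|>\eta\sqrt n$.* The nearest net point gives a vector $v$ with $v^\top(\alpha_t-\bar\mu_{S,t})\ge\eta\sqrt n/2$. Hence $\Pr(\mathcal E)\le e^{-\eta^2n/8}$, while $G\le C_L$.
- *No such $t$ exists.* Replace each $y_{it}$ in turn by a Gaussian with mean $\alpha_{it}$ and variance $(\bar D_t)_{ii}$. The first three derivatives of $G$ in $\xi$ are bounded by $C_L$. Each replacement therefore changes $\mathbb EG$ by at most $C_L(n^{-1}|\alpha_{it}-\bar\mu_{it}|+n^{-3/2})$. By (14), $\mathbb EG\le1+C_L(\eta+n^{-1/2})$.

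Choosing $\eta$ small, we obtain in both cases, for large $n$,

$$\mathbb E\,\mathcal T_{j,x}\le1+2\varepsilon.\tag{18}$$

Now let the spikes follow $P_{j,x'}$ with $\rho\le R$. Then $|\mu_t-\bar\mu_t|\le C|w_t|$ is bounded in probability by (15). Hoeffding's inequality given the past, with a union bound over the nets, shows that $\Pr(\mathcal E)\to1$. Since $\varepsilon\le\mathcal T_{j,x}\le\varepsilon+G\le C_L$, Lemma B(b) gives

$$\mathbb E_{P_{j,x'}}\log\mathcal T_{j,x}\ge\Phi_j(x)-C\rho^2-C/L-o(1).\tag{19}$$

We always have $\log\mathcal T_{j,x}\ge\log\varepsilon$ and $\Phi_j\le CL$. So if $R$ is large enough in terms of $L$, inequality (19) also holds for $\rho>R$.

Finally, let $\mathcal T=\prod_j\mathcal T_{j,\hat x_{t_j}}$. Each $\hat x_{t_j}$ depends only on recorded spikes in earlier windows. Under $Q$, the windows are independent given the latent path. Applying (18) from the last window backwards gives $\mathbb E_Q\mathcal T\le(1+2\varepsilon)^m$. By (9), (10) and (19),

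$$\mathrm{KL}(P\|Q)\ge\sum_j\mathbb E\Phi_j(\hat x_{t_j})-C(m-1)-m\big(C/L+o(1)\big).$$

Lemma A turns this into $\Delta_{\rm lat}(d_n)\ge\mathbb E\Phi-T(C/L+o(1))$. Combine this with (17) and $\Delta_{\rm lat}(d_n)\le\Delta_{\rm lat}(2r)$. Letting $n\to\infty$ and then $L\to\infty$ proves Theorem 1. ∎

## Appendix D: Error of the explicit conversion

We prove Theorem 2. Put $\omega^2=C_1\log n$ for a large constant $C_1$, and let $\varphi_V$ be the density of $\mathcal N(0,V)$.

**The hidden input is nearly Gaussian.** Fix a time and a state $x\in\mathcal X$, and drop the time index. Let

$$X=N_{S^c}^\top(y-\mu)_{S^c}+\omega\zeta,$$

where $\zeta\sim\mathcal N(0,I_r)$ is independent of the spikes. Its covariance $V=U-U^S+\omega^2I$ lies between $cnI$ and $CnI$, and its density $\varrho$ is at most one. We claim that

$$\mathrm{KL}(\varrho\|\varphi_V)\le C/n.\tag{20}$$

For bounded $n$ this follows from $\varrho\le1$, so let $n$ be large. For complex $z$ with $|z|\le2c_0$, where $c_0$ is a small constant,

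$$\mathcal M(z):=\mathbb Ee^{z^\top X}=e^{z^\top Vz/2+E(z)},\qquad|E(z)|\le Cn|z|^3.$$

Take $|v|\le n^{2/3}$ and $\lambda=V^{-1}v$, so that $n|\lambda|^3\le C$. Fourier inversion gives

$$\varrho(v)=(2\pi)^{-r}\int\mathcal M(\lambda+i\tau)\,e^{-(\lambda+i\tau)^\top v}\,d\tau.$$

Setting $E=0$ turns the integrand into $e^{-\lambda^\top V\lambda/2-\tau^\top V\tau/2}$ and the right side into $\varphi_V(v)$.

For $|\tau|\le c_0$ we have $|e^{E}-1|\le Cn(|\lambda|^3+|\tau|^3)e^{\tau^\top V\tau/4}$. For $|\tau|>c_0$ we have $|\mathcal M(\lambda+i\tau)|\le\mathcal M(\lambda)e^{-\omega^2|\tau|^2/2}$. If $C_1$ is large, this second region contributes at most $C\varphi_V(v)/n$ to either integral. Therefore

$$|\varrho(v)/\varphi_V(v)-1|\le Cn^{-1/2}\big(1+|v/\sqrt n|^3\big).$$

The divergence is $\int\varphi_V\,(s\log s-s+1)$ with $s=\varrho/\varphi_V$, and $s\log s-s+1\le(s-1)^2$. The region $|v|\le n^{2/3}$ thus contributes at most $C/n$. Elsewhere the integrand is at most $\varphi_V-\varrho\log\varphi_V$. Since $X/\sqrt n$ is sub-Gaussian, that region contributes $O(e^{-cn^{1/3}})$. This proves (20).

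**One time step.** Attach to the true network the variables $u_t=x_t+\omega\zeta_t/n$. Here $\zeta_1=0$, and the other $\zeta_t$ are independent standard Gaussians in $\mathbb R^r$. Define $\theta_t$ by solving the state equation of $Q^\star$.

By the chain rule and convexity, it suffices to bound the divergence between the two laws of $(y_{S,t},u_{t+1})$ given $x_t=x$ and $u_t=u$. Write $O^*$ for a term bounded by $C(1+|\zeta_t|^4)\omega^2/n$. Let $\tilde U=U_t(u)$, so that $\|\tilde U-U\|\le C\omega|\zeta_t|$. Under the true law,

$$\tilde U\theta=N_S^\top(y-\mu)_S+X+\beta,\qquad\beta=n\big(F_t(x)-F_t(u)\big),\qquad|\beta|\le C\omega|\zeta_t|,$$

and $X$ is independent of $y_S$. Under $Q^\star$, the vector $\tilde U\theta$ has density $\varphi_{\tilde U}$. By (20), the transition contributes

$$\mathbb E\log\frac{\varrho(X)}{\varphi_{\tilde U}(\tilde U\theta)}=\tfrac12\log\frac{\det\tilde U}{\det V}+\tfrac12\operatorname{Tr}\big[\tilde U^{-1}(U+\omega^2I+\beta\beta^\top)\big]-\tfrac r2+O^*=-\tfrac12\log\det(I-\Pi)+O^*.$$

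The model $Q^\star$ shifts the log-odds of neuron $i$ by $\eta_i=M_i^\top(u-x)+N_i^\top\theta$. The spikes therefore contribute

$$\sum_{i\in S}\mathbb E\Big[-\eta_i(y_i-\mu_i)+\tfrac12D_{ii}\eta_i^2+c_i\eta_i^3+O(\eta_i^4)\Big],$$

where the $c_i$ are bounded and depend only on $x$.

Each $\eta_i$ has mean $O(\omega|\zeta_t|/n)$ and variance $N_i^\top U^{-1}N_i+O^*/n$. Its third and fourth central moments are $O(n^{-2})$, because it is a Gaussian plus $n$ independent terms of size $O(1/n)$. The sum is thus

$$-\operatorname{Tr}(\tilde U^{-1}U^S)+\tfrac12\operatorname{Tr}(U^{-1}U^S)+O^*=-\tfrac12\operatorname{Tr}\Pi+O^*.$$

The two contributions add up to $\frac12\operatorname{Tr}\psi(\Pi)+O^*$. Averaging and summing over $t$ proves Theorem 2. ∎

## Appendix E: Distance to the recurrent models

We prove Theorem 3. Let $\mathcal G_t$ be the recorded past before time $t$, and let $H$ denote entropy. The closest law in $\mathcal R$ matches the conditional marginals, so

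$$\Delta_{\rm rec}=\sum_t\Big[\sum_{i\in S}H(y_{it}\mid\mathcal G_t)-H(y_{S,t}\mid\mathcal G_t)\Big].\tag{21}$$

For $t$ in window $j$, let $\mathcal G'_t$ be generated by $\mathcal G_t$ and $x_{t_j}$. With $\mathcal G_t'$ in place of $\mathcal G_t$, the window contributes $\mathbb E\Psi_j(x_{t_j})+o(1)$ to (21), by the Markov property and Lemma B(c). The replacement changes nothing in the first window. We show that it costs at most $C\sqrt L$ in each of the others.

**Joint entropies.** Put $I_t=H(y_{S,t}\mid\mathcal G_t)-H(y_{S,t}\mid\mathcal G_t')$. Two networks with the same spike history have states whose difference decays by a factor $a$ per step. The chain rule therefore gives $\mathrm{KL}(P_{j,x'}\|P_{j,x})\le Cn|x'-x|^2$. The sum of the $I_t$ over the window is a conditional mutual information with $x_{t_j}$. Hence, by (10),

$$\sum_tI_t\le\mathbb E\,\mathrm{KL}(P_{j,x_{t_j}}\|P_{j,\hat x_{t_j}})\le C.$$

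**Marginal entropies.** Let $p$ and $p'$ be the laws of $y_{S,t}$ given $\mathcal G_t$ and $\mathcal G_t'$, with means $\hat\mu$ and $\hat\mu'$. The marginal entropies at time $t$ change in total by

$$\sum_{i\in S}\mathbb E\,\mathrm{kl}(\hat\mu_i'\|\hat\mu_i)\le C\,\mathbb E|\hat\mu'-\hat\mu|^2.$$

Put $\mathfrak h=\sum_y(\sqrt{p'(y)}-\sqrt{p(y)})^2$, which is at most $\min(2,\mathrm{KL}(p'\|p))$. For a unit vector $v$, let $g(y)=v^\top(y-\sigma(M\hat x_t+b_t)_S)$. Cauchy–Schwarz gives

$$|v^\top(\hat\mu'-\hat\mu)|^2\le2\mathfrak h\,(\mathbb E_pg^2+\mathbb E_{p'}g^2)\le\mathfrak h\,\Upsilon,$$

where

$$\Upsilon=C\big(1+n\,\mathbb E[|x_t-\hat x_t|^2\mid\mathcal G_t]+n\,\mathbb E[|x_t-\hat x_t|^2\mid\mathcal G_t']\big).$$

The bound does not depend on $v$, and $\mathbb E\Upsilon^2\le C$ by (10). Thus $\mathbb E|\hat\mu'-\hat\mu|^2\le C(\mathbb E\mathfrak h^2)^{1/2}\le C\sqrt{I_t}$. Summing over the window gives at most $C\sqrt L$.

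Lemma A now yields $|\Delta_{\rm rec}-\mathbb E\Psi|\le T(CL^{-1/2}+o(1))$. Letting $n\to\infty$ and then $L\to\infty$ proves Theorem 3. ∎

## Appendix F: Randomly sampled neurons

By Hoeffding's inequality for sampling without replacement, two facts hold outside an event of exponentially small probability in $n$, after enlarging $\kappa$. Condition (O) holds if $f$ is bounded below, and the hypothesis of Theorem 2 holds if $f\le f_0$. The exceptional sets $S$ are negligible. Indeed, fair coin flips belong to both model classes, so both distances are at most $nT\log2$.

**Corollary 1(i).** The trajectory is independent of $S$. Given the trajectory, $\Pi_t$ is a sum over $S$ of matrices of norm $O(1/n)$, and the sum over all neurons is $I$. Hence $\mathbb E\Pi_t=fI$ and $\mathbb E\|\Pi_t-fI\|_F^2\le C/n$. Outside the exceptional event, $\Pi_t\preceq(1-c_{f_0})I$. Expanding $\psi$ to second order around $f$ in Theorem 2 proves the claim.

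**Corollary 1(ii).** Along the true trajectory, each window of $\Sigma^\circ$ has the form (11), with $B$ and $\Theta$ independent of $S$. The nonzero eigenvalues of $B_S\Theta B_S^\top$ are those of $(B_S^\top B_S)^{1/2}\Theta(B_S^\top B_S)^{1/2}$. Moreover $\mathbb E\|B_S^\top B_S-fB^\top B\|\le C_Ln^{-1/2}$.

We may therefore replace $\Sigma_S^\circ$ by $I+f(\Sigma^\circ-I)$, both in $\Phi^\circ$ and in the log-determinant, with mean error $o(1)$ per window. The interlacing argument of Lemma A then removes the cuts at cost $C(m-1)$. With Theorem 1, this proves the formula.

For the inequality, $\operatorname{Tr}\mathcal J=0$ implies

$$\operatorname{Tr}(\Sigma^{-1}-I)=\|\mathcal J\|_F^2\ge c(T-1).$$

Since $\Sigma\succeq cI$, it follows that $\operatorname{Tr}(I-\Sigma)_+\ge c(T-1)$. The matrix $(I-\Sigma)_+$ has rank at most $2rT$, and $\psi(u)\ge u^2/2$ for $u\ge0$. Cauchy–Schwarz gives the bound $cf^2$.

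**Corollary 1(iii).** Take $a=0$, $b_t=0$ and $x_1=0$. Let the pairs $(M_i,N_i/(4\gamma))$ run equally often through $\{\pm1\}^{2r}$. Then $F_t\equiv0$, so $\mathbb E|x_t|\le Cn^{-1/2}$. As in Lemma A, we may compute on windows along the zero orbit, where $D_t=I/4$.

The columns of $M$ and $N$ are mutually orthogonal. On a window of length $\ell$, the matrix $\Sigma$ is therefore a direct sum of an identity and $r(\ell-1)$ copies of

$$\begin{pmatrix}1&\gamma\\\gamma&1+\gamma^2\end{pmatrix}.$$

The only eigenvalue of this block below one is $\lambda_\gamma$. Part (ii) gives the claim.

**Corollary 2.** Each $W_t$ has at most $r$ eigenvalues different from one, and $\psi(1-w)\ge\frac12\log^2w$ for $w\ge1$. Since $W_t\succeq W_t^\circ\succeq I$, Cauchy–Schwarz gives

$$\Psi\ge\frac{(\log\det\Sigma_S^\circ)^2}{4rT}.\tag{22}$$

Consider a window with bins $1,\dots,\ell$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its block of $\Sigma^\circ$. Their product is one. For every $\lambda>0$,

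$$\log(1-f+f\lambda)\ge f\log\lambda+\max\big\{0,\ (1-f)\log^+\lambda+\log f\big\}.$$

By the replacement made in the proof of (ii), the window's contribution to $\mathbb E\log\det\Sigma_S^\circ$ is at least

$$(1-f)\,\mathbb E\sum_{k\le r}\log^+\lambda_k+r\log f-o(1).$$

For $\ell\ge2$, the $(\ell,1)$ block of $(I-\mathcal J^\circ)^{-1}$ is $n^{-1}D_\ell^{1/2}MA_{\ell-1}\cdots A_2N^\top D_1^{1/2}$. Hence $\lambda_k\ge c\,s_k(A_{\ell-1}\cdots A_2)^2$ for $k\le r$.

The function $\mathcal H(A)=\sum_k\log^+s_k(A)$ is the logarithm of the norm of $A$ on the exterior algebra, so it is subadditive under products. Also $\mathcal H(A_t)\le C$. For every $\ell$ we thus have

$$\sum_{k\le r}\log^+\lambda_k\ge2\mathcal H(A_\ell\cdots A_1)-C.$$

Summing over windows and using subadditivity again,

$$\mathbb E\log\det\Sigma_S^\circ\ge2(1-f)hT-m\big(C+r\log(1/f)+o(1)\big).$$

Insert this into (22) using Jensen's inequality, and apply Theorem 3. Letting $n,T\to\infty$ and then $L\to\infty$ proves Corollary 2. ∎
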